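\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\sprod}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]

\title{When ensembles learn equivariance through data augmentation:\\ a necessary and sufficient condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nordenfors and Flinth proved that ensembles of finite-width networks trained with data augmentation are equivariant if the architecture space is invariant under an action of the symmetry group. They left open whether such a condition is necessary. We replace it by an exact criterion. Let $H$ be the subgroup of those symmetries that can be carried out by orthogonal maps of the parameters. For every compact group, the ensemble is equivariant if the $H$-average of each network is. Our main result is the converse, for finite groups, analytic and locally identifiable architectures of any width and depth, and any one loss from a class that includes the pseudo-Huber loss. If the criterion fails, there is a finite dataset on which the ensemble mean is not equivariant. For a broad class of $\tanh$ networks, it follows that the invariance condition of Nordenfors and Flinth is necessary up to a finite extension of the group. We also prove that convolutional ensembles with their asymmetric filters can fail to be equivariant.
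\end{abstract}

\section{Introduction}
Suppose that we want to detect tumours in microscope slides. A slide has no preferred orientation, so we train a network on randomly rotated copies of the examples. The trained network will usually still change its answer slightly when a slide is turned. We may then repeat the training many times and average the predictions, hoping that these errors cancel.

Remarkably, they often cancel exactly. This was discovered for infinitely wide networks by Gerken and Kessel \cite{GK}. Nordenfors and Flinth \cite{NF} proved it for finite networks trained by stochastic gradient descent (SGD), provided that the space $\calL$ of admissible weights is invariant under an action of the group.

Their theorem is silent about all other architectures. In their experiments, ensembles with a non-invariant $\calL$ are less equivariant than those with an invariant one, but not by much, and the necessity of the condition is left open. The difficulty is that the ensemble reveals only the \emph{mean} of a random function, and an asymmetric distribution can have a symmetric mean. Our aim is to determine for which architectures the cancellation takes place.

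\subsection{Literature review}
Equivariance of augmented ensembles has been proved in the neural tangent kernel limit \cite{GK}, in the mean-field limit \cite{MF}, and at finite width \cite{NF}. The last work uses the architecture spaces of \cite{NOF}, and is the one closest to ours. It has since been extended to the diffusion approximation of SGD \cite{HFG} and to variational Bayesian networks \cite{DFG}. These finite-width results assume an action of the whole group on the parameters and deduce equivariance. We know of none that deduces an action from equivariance of the ensemble. Appendix A of \cite{NF} shows that a certain convolutional architecture violates the hypothesis of the theorem, but not that it violates the conclusion.

It is well known that orthogonal symmetries of the parameters make gradient methods equivariant, see e.g.\ \cite{LZA,AB}. Our sufficiency proof is that argument, as applied in \cite{NF}, followed by an additional averaging step.

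A converse of a different kind appears in \cite{SMBK}: an identifiable network that is itself equivariant can be written with equivariant layers. In our setting no single network needs to be equivariant. The idea of varying the labels to separate the contributions of different group elements to an augmented gradient appears in \cite{GSF}, in a study of conservation laws. For our application to $\tanh$ networks we use the identifiability theorem of Vla\v{c}i\'c and B\"olcskei \cite{VB}.

\subsection{Contribution}
To an architecture we attach a subgroup $H$ of the symmetry group $G$. It consists of the elements whose action on network functions is induced by an orthogonal map of the parameters. Our \emph{averaging criterion} asks that the average of each network over $H$ be equivariant under all of $G$.

\paragraph{A weaker sufficient condition} For every compact group, the criterion implies that ensembles are equivariant (Theorem \ref{thm:suff}). This contains the main theorem of \cite{NF}. It also covers architectures whose set of functions is not closed under $G$.

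\paragraph{Necessity} The main contribution is that, for finite groups, the criterion is also necessary (Theorem \ref{thm:main}). We use only the ensemble mean, one fixed loss, and either gradient flow or plain SGD with one fixed batch size. From equivariance of these means we construct the orthogonal maps of the parameter space.

\paragraph{Concrete architectures} For $\tanh$ networks with linear weight sharing and a fully connected head, the criterion reduces, under mild non-degeneracy conditions, to the condition of \cite{NF} for a finite extension of $G$ (Corollary \ref{cor:tanh}). For the asymmetric filters of \cite{NF}, we prove failure of equivariance, also with the squared and cross-entropy losses (Section \ref{sec:cnn}).

\paragraph{Limitations} The converse needs a finite group, a locally identifiable architecture, and a loss that is \emph{rich} in a sense defined below. The squared and cross-entropy losses are not rich. Appendix \ref{app} shows that the theorem becomes false if any one of these three hypotheses is dropped. The converse also assumes Gaussian initialization and analyticity, which excludes ReLU. It concerns exact equivariance, and gives no lower bound on the size of the error.

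\paragraph{Paper outline} Section \ref{sec:prel} fixes the setting and Section \ref{sec:crit} introduces the criterion. Section \ref{sec:main} proves the main theorem, and Section \ref{sec:app} applies it.

\section{Preliminaries}\label{sec:prel}
Let a compact group $G$, with identity $e$, act on Euclidean spaces $X$ and $Y$ through orthogonal representations $\rho_0$ and $\rho_N$. We write $gx$ and $gy$ for these actions. The group acts on maps $f:X\to Y$ by
\[
(g\cdot f)(x)=g f(g^{-1}x),
\]
and $f$ is \emph{equivariant} if $g\cdot f=f$ for all $g$. For a closed subgroup $H$, put $\Pi_Hf=\int_H h\cdot f\,\dd h$, with the normalized Haar measure.

An \emph{architecture} is a family of maps $\Phi_A:X\to Y$, indexed by $A\in\R^p$ with $p\ge1$. Gradients are taken with respect to $A$.

\begin{example}[Architecture spaces]\label{ex:L}
In \cite{NF}, a network is given by $x_{i+1}=\sigma_i(A_ix_i)$, $0\le i<N$, where the tuple $(A_i)$ lies in an affine space $\calL$. This space is parametrized isometrically by $\R^p$, with the origin at a base point $A_\calL$. We identify a point of $\calL$ with its coordinate vector.
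\end{example}

Let $\calP$ denote the class of smooth functions on a Euclidean space whose partial derivatives of each order, including order zero, grow at most polynomially. It is closed under products, composition and differentiation. We make two standing assumptions.

\begin{assumption}\label{ass:net}
The map $(A,x)\mapsto\Phi_A(x)$ is real analytic. As a function of $A$ it belongs to $\calP$, with bounds that are locally uniform in $x$.
\end{assumption}

This allows $\tanh$, sigmoid, softplus and GELU activations, average pooling, softmax attention, and layer normalization with a positive stabilizing constant. We will often use that a non-zero analytic function on a connected open set vanishes only on a null set.

\begin{assumption}\label{ass:loss}
The loss $\ell$ is non-negative, $\ell(gy',gy)=\ell(y',y)$ for all $g$, and $\ell(\cdot,y)\in\calP$ for every label $y$.
\end{assumption}

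\subsection{Training algorithms}
A dataset $D$ is a finite tuple of pairs $(x,y)$, with repetitions allowed. Its augmented risk is
\[
R_D(A)=\frac1{|D|}\sum_{(x,y)\in D}\int_G\ell(\Phi_A(gx),gy)\,\dd g .
\]
We consider the same two algorithms as \cite{NF}. \emph{Gradient flow} is the equation $\dot A^t=-\nabla R_D(A^t)$. Its solutions exist for all $t\geq0$, since
\begin{equation}\label{eq:flowbound}
|A^t-A^0|^2\le t\int_0^t|\dot A^r|^2\,\dd r\le tR_D(A^0).
\end{equation}
\emph{SGD with random augmentation} is the iteration
\[
A^{t+1}=A^t-\gamma_t\nabla\widehat R_t(A^t),\qquad
\widehat R_t(A)=\frac1s\sum_{k=1}^s\ell(\Phi_A(g_kx_k),g_ky_k).
\]
At each step, the batch $(x_k,y_k)_{k\le s}$ is drawn uniformly from $D$, and the $g_k$ are drawn independently from the Haar measure. The draws of different steps are independent of each other and of $A^0$.

The converse needs a loss that can probe the output of the network.

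\begin{definition}[Rich loss]
A loss is \emph{rich} if the constants and the functions $\ell(\cdot,y)$, $y\in Y$, span a dense subspace of $C^\infty(Y)$. The topology is that of locally uniform convergence of all derivatives.
\end{definition}

The following is a classical argument in the style of Wiener's Tauberian theorem.

\begin{lemma}[Robust regression losses are rich]
Let $\ell(y',y)=\lambda(y'-y)$, where $\lambda$ is smooth and some partial derivative $\mu=\partial^\alpha\lambda$ is integrable and non-zero. Then $\ell$ is rich.
\end{lemma}
\begin{proof}
By the Hahn--Banach theorem, it suffices to show that a compactly supported distribution $S$ annihilating all translates of $\lambda$ is zero. After mollifying, we may assume that $S$ is a smooth function. It also annihilates all translates of $\mu$, so $\widehat S(\omega)\widehat\mu(-\omega)=0$ for all $\omega$. Since $\widehat S$ is entire and $\widehat\mu$ is non-zero on an open set, $S=0$.
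\end{proof}

Thus the pseudo-Huber loss $\sqrt{1+|y'-y|^2}-1$, the Cauchy loss $\log(1+|y'-y|^2)$ and, for $Y=\R$, the loss $\log\cosh(y'-y)$ are rich. They satisfy Assumption \ref{ass:loss} for every $\rho_N$.

\subsection{Ensembles}
The ensemble at time $t$ is
\[
\overline\Phi^t(x)=\E[\Phi_{A^t}(x)],
\]
where the expectation is over the initialization and the training. Unless stated otherwise, $A^0\sim\mathcal N(0,\tau^2I)$ for some $\tau>0$. The expectation then exists by our growth assumptions and \eqref{eq:flowbound}.

\section{The symmetries of an architecture}\label{sec:crit}
We do not prescribe an action of $G$ on the parameters. Instead we collect all the symmetries that the architecture has.

\begin{definition}[Realized symmetries]
Let
\[
\Gamma=\{(g,T)\in G\times\mathrm O(p):\ \Phi_{TA}=g\cdot\Phi_A\text{ for all }A\}.
\]
This is a compact group. Its projection to $G$ is denoted by $H$.
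\end{definition}

\subsection{The averaging criterion}
\begin{definition}[Averaging criterion]
An architecture satisfies the \emph{averaging criterion} if $\Pi_H\Phi_A$ is $G$-equivariant for every $A\in\R^p$.
\end{definition}

The criterion involves neither data, nor a loss, nor training.

\begin{example}[Invariant architecture spaces]\label{ex:NF}
In Example \ref{ex:L}, choose orthogonal representations $\rho_i$ on the hidden layers that commute with the non-linearities. The lifted representation is $\rho(g)A=(\rho_{i+1}(g)A_i\rho_i(g)^{-1})_i$. Adjacent factors cancel, so $\Phi_{\rho(g)A}=g\cdot\Phi_A$. The hypothesis of \cite{NF} is that $\rho$ fixes $A_\calL$ and that $\calL$ is \emph{$\rho$-invariant}, meaning $\rho(g)\calL\subseteq\calL$. In that case $(g,\rho(g))\in\Gamma$ for all $g$. Hence $H=G$ and the criterion holds.
\end{example}

The criterion is weaker than this hypothesis in two ways.

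\begin{example}[The group may have to be extended]\label{ex:ext}
Let $C_2$ act on $\R^2$ by $(x_1,x_2)\mapsto(x_1,-x_2)$ and trivially on $Y=\R$. For $a,c\in\R^2$, let
\[
\Phi_{a,c}(x)=\sprod{c,\tanh(x_1a+x_2Ma)},\qquad M=\begin{pmatrix}1&2\\2&-1\end{pmatrix}.
\]
The rotation $J$ by $90^\circ$ commutes with $\tanh$ and anticommutes with $M$. So $(a,c)\mapsto(Ja,Jc)$ realizes the reflection, and $H=G$.

A hidden representation of $C_2$ as in Example \ref{ex:NF} would require an orthogonal involution $P$ that commutes with $\tanh$ and anticommutes with $M$. Comparing cubic Taylor terms gives $P_{ij}^3=P_{ij}$, so $P$ is a signed permutation. None of the six signed permutations with $P^2=I$ anticommutes with $M$. Thus $\calL$ is invariant under a lifted representation of $C_4$, but under none of $C_2$.
\end{example}

\begin{example}[A subgroup may suffice]
Let $S_n$, $n\ge3$, permute the coordinates of $\R^n$ and act trivially on $Y=\R$. With indices modulo $n$, let
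\[
\Phi_a(x)=\sum_{i}a_i\tanh(a_{i+1}x_i).
\]
Cyclic shifts belong to $H$. A function $r\mapsto\alpha\tanh(\beta r)$ with $\alpha\beta\neq0$ determines $|\alpha|$ and $|\beta|$. Hence, if the $|a_i|$ are distinct and non-zero, permuting the inputs by $\pi$ gives a function of the same form only if $\pi(i+1)=\pi(i)+1$ for all $i$. So $H=C_n$, and the set of networks is not closed under $G$. Nevertheless, $\Pi_H\Phi_a$ has the form $\sum_i\varphi_a(x_i)$, and the criterion holds.
\end{example}

\subsection{Identifiability}
It is convenient to work with scalar functions. Let $G$ act diagonally on $Z=X\oplus Y$. For $z=(x,v)\in Z$, put
\[
u_z(A)=\sprod{v,\Phi_A(x)},\qquad K_A(z,z')=\sprod{\nabla u_z(A),\nabla u_{z'}(A)}.
\]
Thus $K_A$ is the finite-width neural tangent kernel. We have $u_{gz}(A)=\sprod{v,(g^{-1}\cdot\Phi_A)(x)}$. Therefore $\Phi_B=g\cdot\Phi_A$ if and only if $u_{gz}(B)=u_z(A)$ for all $z$. In particular,
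\begin{equation}\label{eq:gamma}
u_{gz}(TA)=u_z(A),\qquad \nabla u_{gz}(TA)=T\nabla u_z(A)\qquad\text{for }(g,T)\in\Gamma .
\end{equation}

\begin{definition}[Local identifiability]
The architecture is \emph{locally identifiable} if the vectors $\nabla u_z(A)$, $z\in Z$, span $\R^p$ for at least one $A$.
\end{definition}

By analyticity, they then span $\R^p$ for all $A$ in an open set $U_0$ of full measure. Discrete redundancies, such as permutations of neurons, are allowed. If $\Phi_A$ depends only on the component of $A$ in a linear subspace, one may first restrict to that subspace, which does not change the ensemble.

\section{Characterization of equivariant ensembles}\label{sec:main}
We first prove sufficiency, which is short. The converse takes four steps. We turn equivariance of the ensemble into the vanishing of certain integrals at initialization. We extract from these an identity involving only $u$ and $K$. We localize that identity to sets of parameters whose functions and kernels agree up to the action of $G$. Finally, we show that such parameters are related by $\Gamma$.

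\subsection{Sufficiency}
\begin{theorem}[The criterion yields equivariant ensembles]\label{thm:suff}
Let $G$ be compact, and let $\Gamma'$ be a closed subgroup of $\Gamma$ with projection $H'\subseteq G$. Suppose that $\Pi_{H'}\Phi_A$ is $G$-equivariant for every $A$. Let $A^0$ have any distribution that is invariant under $T$ for all $(h,T)\in\Gamma'$. Then, for gradient flow and for SGD with any batch size and step sizes, $\overline\Phi^t$ is $G$-equivariant whenever it is defined.
\end{theorem}
\begin{proof}
Fix $(h,T)\in\Gamma'$. Let $\widehat R_t'$ be obtained from $\widehat R_t$ by replacing each $g_k$ by $hg_k$. Since
\[
\ell(\Phi_{TA}(hgx),hgy)=\ell(h\Phi_A(gx),hgy)=\ell(\Phi_A(gx),gy),
\]
we have $\widehat R'_t\circ T=\widehat R_t$, and thus $\nabla\widehat R'_t(TA)=T\nabla\widehat R_t(A)$. So $(TA^t)_t$ is the run of SGD that starts at $TA^0$ and uses the risks $\widehat R_t'$. These inputs have the same joint distribution as the original ones. Hence $TA^t$ has the same distribution as $A^t$. The same holds for gradient flow, because $R_D\circ T=R_D$.

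It follows that $h\cdot\Phi_{A^t}$ has the same distribution as $\Phi_{A^t}$ for every $h\in H'$. By Fubini's theorem, $\overline\Phi^t=\E[\Pi_{H'}\Phi_{A^t}]$. This is an average of equivariant functions.
\end{proof}

Analyticity was not used here. Taking $\Gamma'=\{(g,\rho(g)):g\in G\}$ recovers the main theorem of \cite{NF}. For Gaussian initialization, we may take $\Gamma'=\Gamma$.

\subsection{From training to moments}
For the rest of Section \ref{sec:main}, $G$ is finite. A \emph{defect} is a function of the form $F=u_{z}-u_{gz}$. The ensemble $\overline\Phi^t$ is equivariant if and only if $\E F(A^t)=0$ for every defect. For a function $R$ on $\R^p$, write $L_Rf=\sprod{\nabla R,\nabla f}$. For $n\ge0$, define the moments
\[
m_{D,n,F}(\tau)=\E_{A\sim\mathcal N(0,\tau^2I)}\big[L_{R_D}^nF(A)\big].
\]

\begin{lemma}[A non-zero moment breaks equivariance]\label{lem:moment}
Suppose that $m_{D,n,F}(\tau)\ne0$, and train on $D$ from $\mathcal N(0,\tau^2I)$.
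\begin{enumerate}
\item[(i)] For gradient flow, $\E F(A^t)\neq0$ for all sufficiently small $t>0$.
\item[(ii)] For SGD with any batch size, and for all but at most $n$ values of $t\in\mathbb N$, we have $\E F(A^t)\ne0$ for all sufficiently small constant step sizes $\gamma>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Along the flow, the $j$-th derivative of $F(A^t)$ is $(-1)^j(L^j_{R_D}F)(A^t)$. By \eqref{eq:flowbound}, we may differentiate under the expectation. So the smooth function $t\mapsto\E F(A^t)$ has a non-zero Taylor coefficient at $0$, which gives (i).

For (ii), note that $\widehat R=\widehat R_0$ takes finitely many values, all in $\calP$. On functions $f(\gamma,A)$ of class $\calP$, define
\[
\Delta f(\gamma,A)=-\E\int_0^1\sprod{\nabla f(\gamma,A-\theta\gamma\nabla\widehat R(A)),\nabla\widehat R(A)}\,\dd\theta .
\]
The operator $\Delta$ preserves $\calP$, commutes with multiplication by $\gamma$, and equals $-L_{R_D}$ at $\gamma=0$. The transition operator of SGD is $I+\gamma\Delta$. Hence
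\[
\E F(A^t)=\sum_{j}\binom tj\gamma^jb_j(\gamma),\qquad b_j(\gamma)=\E[\Delta^jF(\gamma,A^0)].
\]
The $b_j$ are smooth, and $b_n(0)=(-1)^nm_{D,n,F}(\tau)\neq0$. The Taylor coefficient of $\gamma^n$ is $\sum_{j\le n}\binom tj b_j^{(n-j)}(0)/(n-j)!$. This is a polynomial in $t$ of degree exactly $n$, so it has at most $n$ zeros.
\end{proof}

It remains to understand the condition
\begin{equation}\tag{M}\label{eq:M}
m_{D,n,F}(\tau)=0\quad\text{for all datasets $D$, all $n\ge0$, all defects $F$ and all $\tau>0$.}
\end{equation}
For $z\in Z$ and $\psi\in C^\infty(\R)$, we call
\[
L_{z,\psi}=\sum_{g\in G}\psi(u_{gz})\,L_{u_{gz}}
\]
a \emph{test field}. Below, $\chi$ denotes an arbitrary bounded measurable function on $[0,\infty)$ with bounded support, and $F$ an arbitrary defect.

\begin{lemma}[Polarization]\label{lem:polar}
Assume \eqref{eq:M} for a rich loss. Then, for all test fields $L_1,\dots,L_n$,
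\begin{equation}\label{eq:polar}
\int\chi(|A|^2)\sum_{\pi\in S_n}L_{\pi(1)}\cdots L_{\pi(n)}F\,\dd A=0 .
\end{equation}
\end{lemma}
\begin{proof}
Consider the image of the signed measure $L^n_{R_D}F\,\dd A$ under $A\mapsto|A|^2$. Its Laplace transform at $1/(2\tau^2)$ is $(2\pi\tau^2)^{p/2}m_{D,n,F}(\tau)$. By uniqueness of the Laplace transform,
\[
\int\chi(|A|^2)L^n_{R_D}F\,\dd A=0.
\]
For $\varphi\in C^\infty(Y)$, put $R_{x,\varphi}(A)=\sum_g\varphi((g^{-1}\cdot\Phi_A)(x))$. Let $D$ contain $(x_k,y_k)$ with multiplicity $c_k$, for $k=1,\dots,n$. Then $R_D$ is a positive multiple of $\sum_kc_kR_{x_k,\varphi_k}$, where $\varphi_k=\ell(\cdot,y_k)$. We obtain a polynomial in $(c_1,\dots,c_n)$ that vanishes at all positive integer points, and hence identically. Its coefficient of $c_1\cdots c_n$ gives \eqref{eq:polar} for $L_k=L_{R_{x_k,\varphi_k}}$.

The left side of \eqref{eq:polar} is linear in each $\varphi_k$ and vanishes when $\varphi_k$ is constant. It is continuous in $\varphi_k$, since it involves finitely many derivatives on a compact set. By richness, applied to one $k$ at a time, \eqref{eq:polar} holds for all smooth $\varphi_k$. Finally, if $\varphi=\Psi(\sprod{v,\cdot})$ and $\Psi'=\psi$, then $L_{R_{x,\varphi}}=L_{(x,v),\psi}$.
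\end{proof}

\subsection{From moments to the tangent kernel}
Assume in this subsection that $\Phi_A$ depends on $A$. Let
\[
G_0=\{g\in G: u_{gz}=u_z\text{ for all }z\}.
\]
Call $z_0\in Z$ \emph{generic} if no $u_{gz_0}$ is constant, and $u_{hz_0}\not\equiv u_{gz_0}$ whenever $h\notin G_0g$. By analyticity, almost every $z_0$ is generic. Fix a generic $z_0$ and a defect $F$, and put
\[
w(A,g)=K_A(gz_0,gz_0)\,\sprod{\nabla u_{gz_0}(A),\nabla F(A)} .
\]
The next lemma is the key step. It adapts the standard recovery of the principal symbol of a differential operator by iterated commutators. Here only symmetrized products of group-averaged fields are available.

\begin{lemma}[Differentiation can be replaced by multiplication]\label{lem:symbol}
Assume \eqref{eq:M} for a rich loss. For every odd $m$, all test fields $L_1,\dots,L_m$, and all $\psi\in C^\infty(\R)$,
\begin{equation}\label{eq:symbol}
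\sum_{g\in G}\int\chi(|A|^2)\,\psi(u_{gz_0})\prod_{k=1}^m\big(L_ku_{gz_0}\big)\;w(A,g)\,\dd A=0 .
\end{equation}
\end{lemma}
\begin{proof}
Abbreviate $u_g=u_{gz_0}$. Apply Lemma \ref{lem:polar} to the $m+2$ fields $L_{z_0,\alpha}$, $L_{z_0,\beta}$, $L_1,\dots,L_m$. By the product rule, their symmetrized product applied to $F$ equals
\[
\sum_{g,h\in G}\ \sum_{i+j\le m+1}c^{gh}_{ij}\,\alpha^{(i)}(u_g)\,\beta^{(j)}(u_h),
\]
with smooth functions $c^{gh}_{ij}$ of $A$ that do not depend on $\alpha$ or $\beta$. Here $i+j\le m+1$ because the rightmost field must differentiate $F$. Consequently,
\begin{equation}\label{eq:theta}
\sum_{g,h}\sum_{i+j\le m+1}\int\chi(|A|^2)\,c^{gh}_{ij}\,(\partial_1^i\partial_2^j\Theta)(u_g,u_h)\,\dd A=0
\end{equation}
for $\Theta(r,r')=\alpha(r)\beta(r')$. By linearity, this holds for all polynomials $\Theta$. Polynomials approximate smooth functions, together with their derivatives, on compact sets. So it holds for all smooth $\Theta$.

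Let $\kappa$ be smooth, compactly supported, and equal to $1$ near $0$. Insert
\[
\Theta_\varepsilon(r,r')=\psi(r')\,(r'-r)^{m+1}\,\kappa\big((r'-r)/\varepsilon\big),\qquad 0<\varepsilon\le1 .
\]
Its derivatives of order at most $m+1$ are bounded on compact sets, uniformly in $\varepsilon$. At a point off the diagonal, they vanish for small $\varepsilon$. At a point $(r,r)$, those of order at most $m$ vanish, and
\[
\partial_1^i\partial_2^j\Theta_\varepsilon(r,r)=(-1)^i(m+1)!\,\psi(r)\qquad\text{for }i+j=m+1.
\]
If $h\notin G_0g$, then $u_g\ne u_h$ almost everywhere. If $h\in G_0g$, then $u_g=u_h$. Letting $\varepsilon\to0$ in \eqref{eq:theta}, dominated convergence gives
\begin{equation}\label{eq:top}
\sum_g\sum_{h\in G_0g}\int\chi(|A|^2)\,\psi(u_g)\sum_{i+j=m+1}(-1)^ic_{ij}^{gh}\,\dd A=0 .
\end{equation}

We compute the innermost sum. Write $u=u_g=u_h$, and fix an ordering of the $m+2$ fields. Let $W_1,\dots,W_{m+2}$ be the fields from left to right, with the scalar factors $\alpha(u)$ and $\beta(u)$ removed, so that two of the $W_k$ equal $L_u$. In a term with $i+j=m+1$, each $W_k$ with $k\le m+1$ differentiates the $\alpha$-factor or the $\beta$-factor. That factor must stand strictly to the right of position $k$. The ordering therefore contributes
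\[
(W_{m+2}F)\prod_{k=1}^{m+1}\epsilon_k\,W_ku,\qquad
\epsilon_k=\mathbf 1[\beta\text{ is right of }k]-\mathbf 1[\alpha\text{ is right of }k].
\]
For $\epsilon_1\neq0$, one of $\alpha,\beta$ must come first. For $\epsilon_{m+1}\ne0$, the other must come last. There are $2\,m!$ such orderings. In each of them, the $\epsilon_k$ are all $1$ or all $-1$, and their product is $1$ because $m$ is odd. Hence
\[
\sum_{i+j=m+1}(-1)^ic_{ij}^{gh}=2\,m!\,(L_uu)(L_uF)\prod_{k=1}^mL_ku .
\]
Since $(L_uu)(L_uF)=w(\cdot,g)$, the left side of \eqref{eq:top} is $2\,m!\,|G_0|$ times that of \eqref{eq:symbol}.
\end{proof}

Let $U$ be the set of $A$ such that $K_A(gz_0,gz_0)>0$ for all $g$, and $u_{hz_0}(A)\ne u_{gz_0}(A)$ whenever $h\notin G_0g$. It is open and has full measure. For $A,B\in U$, say that $(B,g)$ \emph{matches} $A$ if
\begin{equation}\label{eq:match}
|B|=|A|,\quad u_{gz}(B)=u_z(A),\quad K_B(gz,gz_0)=K_A(z,z_0)\quad\text{for all }z\in Z.
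\end{equation}
For $Q\subseteq U$, let $[Q]\subseteq U\times G$ be the set of pairs that match some point of $Q$. We equip $\R^p\times G$ with the product of Lebesgue measure and counting measure.

\begin{lemma}[Only matching parameters can cancel]\label{lem:cancel}
Assume \eqref{eq:M} for a rich loss. For every compact $Q\subseteq U$, the set $[Q]$ is measurable and $\int_{[Q]}w=0$.
\end{lemma}
\begin{proof}
For $z\in Z$, consider the finitely supported signed measure
\[
\mu_{A,g,z}=\sum_{h\in G}K_A(hz,gz_0)\,\delta_{u_{hz}(A)}
\]
on $\R$. Its $j$-th moment is $(L_{z,\psi}u_{gz_0})(A)$ with $\psi(r)=r^j$. Let $\xi(A,g)$ be the sequence of these moments, for all $j\ge0$ and all $z$ in a countable dense subset of $Z$. Define continuous maps into $\R^{\mathbb N}$ by
\[
\Xi(A,g)=\big(|A|^2,\,u_{gz_0}(A),\,\xi(A,g)\big),\qquad \iota(a,b,\xi)=(a,b,-\xi).
\]
We claim that, for $A,B\in U$:
\begin{itemize}
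\item $\Xi(B,g)=\Xi(A,e)$ if and only if $(B,g)$ matches $A$;
\item $\Xi(B,g)\neq\iota\,\Xi(A,e)$.
\end{itemize}
If $(B,g)$ matches $A$, substituting $gh$ for $h$ shows that $\mu_{B,g,z}=\mu_{A,e,z}$, so the values of $\Xi$ agree.

Conversely, suppose that $\Xi(B,g)$ equals $\Xi(A,e)$ or $\iota\,\Xi(A,e)$. The moments are continuous in $z$, and they determine a finitely supported measure. So $\mu_{B,g,z}=\pm\mu_{A,e,z}$ for all $z$, with one fixed sign. Moreover, $u_{gz_0}(B)=u_{z_0}(A)$. Choose a closed interval around this value that contains no $u_{hz_0}(A)$ with $h\notin G_0$, and no $u_{hz_0}(B)$ with $h\notin G_0g$. For $z$ near $z_0$, restricting the two measures to this interval gives
\[
|G_0|\,K_B(gz,gz_0)\,\delta_{u_{gz}(B)}=\pm|G_0|\,K_A(z,z_0)\,\delta_{u_z(A)} .
\]
Both kernel values are positive for $z$ near $z_0$. So the sign is $+$, and \eqref{eq:match} holds for $z$ near $z_0$. By analyticity, it holds for all $z$. This proves the claim.

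Take a closed ball $C\supseteq Q$ centred at the origin. Let $\nu$ be the image under $\Xi$ of the signed measure with density $w$ on $C\times G$. It has compact support. The measure $\nu-\iota_*\nu$ annihilates every monomial of even degree in $\xi$. By Lemma \ref{lem:symbol}, it also annihilates every monomial of odd degree in $\xi$. By the Stone--Weierstrass theorem, $\nu=\iota_*\nu$.

The set $E=\Xi(Q\times\{e\})$ is compact. By the claim, the preimages of $E$ and $\iota E$ in $U\times G$ are $[Q]$ and $\emptyset$. Therefore $\int_{[Q]}w=\nu(E)=\nu(\iota E)=0$.
\end{proof}

\subsection{From the tangent kernel to symmetries}
Matching involves only one row of the kernel, at one pair of parameters. We now show that it nevertheless comes, almost always, from a global symmetry.

\begin{lemma}[Matching parameters are related by $\Gamma$]\label{lem:rigid}
Let the architecture be locally identifiable. Then $\Gamma$ is finite. For almost every $z_0$, there is a set $V\subseteq U$ of full measure with the following property. If $A,B\in V$ and $(B,g)$ matches $A$, then $B=TA$ for some $T$ with $(g,T)\in\Gamma$.
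\end{lemma}
\begin{proof}
The maps $T$ with $(e,T)\in\Gamma$ form a compact Lie group. If $\Lambda$ is in its Lie algebra, then $\sprod{\nabla u_z(A),\Lambda A}=0$ for all $z$ and $A$. So $\Lambda A=0$ on $U_0$, and $\Lambda=0$. This group is therefore finite, and so is $\Gamma$.

Fix $g$, and suppose that $A_0,B_0\in U_0$ satisfy $\Phi_{B_0}=g\cdot\Phi_{A_0}$. Choose $z_1,\dots,z_p$ such that $B\mapsto(u_{gz_i}(B))_i$ is an analytic diffeomorphism on a neighbourhood $O'$ of $B_0$. Composing its inverse with $A\mapsto(u_{z_i}(A))_i$ gives an analytic map $S:O\to O'$ on a connected open neighbourhood $O\subseteq U_0$ of $A_0$. Every $(A,B)\in O\times O'$ with $\Phi_B=g\cdot\Phi_A$ satisfies $B=S(A)$. Countably many such sets $O\times O'$ cover all pairs in $U_0\times U_0$ with $\Phi_B=g\cdot\Phi_A$. Doing this for each $g$, we obtain a countable family of triples $(g,O,S)$ that does not depend on $z_0$.

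For each triple, consider the analytic function on $O\times Z\times Z$ given by
\begin{align*}
\mathcal E(A,z,z')={}&\big(|S(A)|^2-|A|^2\big)^2+\big(u_{gz}(S(A))-u_z(A)\big)^2\\
&+\big(K_{S(A)}(gz,gz')-K_A(z,z')\big)^2 .
\end{align*}

\emph{Case 1: $\mathcal E\not\equiv0$.} Its zero set is null. By Fubini's theorem, for almost every $z_0$, the set of $A\in O$ with $\mathcal E(A,\cdot,z_0)\equiv0$ is null. Outside this set, $(S(A),g)$ does not match $A$.

\emph{Case 2: $\mathcal E\equiv0$.} Let $J$ be the Jacobian of $S$ at $A\in O$. Differentiating $u_{gz}\circ S=u_z$ gives $J^\top\nabla u_{gz}(S(A))=\nabla u_z(A)$. The right sides span $\R^p$, so $J$ is invertible. The equality of the kernels now says that $J^{-\top}$ preserves the inner products of a spanning set. Hence $J$ is orthogonal.

A local isometry on a connected open subset of $\R^p$ is the restriction of a Euclidean motion, so $S(A)=TA+b$ with $T\in\mathrm O(p)$. Since $|S(A)|=|A|$ on an open set, $b=0$. The identity $u_{gz}(TA)=u_z(A)$ extends from $O$ to $\R^p$ by analyticity. Thus $(g,T)\in\Gamma$.

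Choose a generic $z_0$ outside the countably many exceptional null sets of Case 1. Let $V$ be $U\cap U_0$ with the corresponding null sets of parameters removed.
\end{proof}

We can now prove the main result.

\begin{theorem}[Main theorem: the averaging criterion is necessary and sufficient]\label{thm:main}
Let $G$ be finite, and let the architecture be locally identifiable. Fix a rich loss $\ell_0$ and a batch size $s_0$. For initialization from $\mathcal N(0,\tau^2I)$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\Pi_H\Phi_A$ is $G$-equivariant for every $A$.
\item[(b)] Ensembles trained by gradient flow or by SGD are equivariant for all losses, datasets, batch sizes, step sizes, times and $\tau>0$.
\item[(c)] Ensembles trained by SGD with loss $\ell_0$ and batch size $s_0$ are equivariant for all datasets, constant step sizes, times and $\tau>0$.
\item[(d)] Ensembles trained by gradient flow with loss $\ell_0$ are equivariant for all datasets, times and $\tau>0$.
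\end{enumerate}
More precisely, suppose that (a) fails. Then there is one dataset such that, for the loss $\ell_0$ and every $\tau$ outside a discrete subset of $(0,\infty)$:
\begin{itemize}
\item the gradient flow ensemble is non-equivariant at all sufficiently small times $t>0$;
\item for every batch size and all but finitely many numbers of steps, the SGD ensemble is non-equivariant for all sufficiently small constant step sizes.
\end{itemize}
\end{theorem}
\begin{proof}
Theorem \ref{thm:suff} shows that (a) implies (b), and (b) contains (c) and (d). It remains to prove the last assertion. Each moment $m_{D,n,F}$ is analytic in $\tau>0$, by its expression as a Laplace transform. If one of them is not identically zero, its zeros are isolated, and the assertion follows from Lemma \ref{lem:moment}. So it suffices to show that \eqref{eq:M} for $\ell_0$ implies (a).

Assume \eqref{eq:M}. Fix a defect $F$, and put
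\[
\widetilde F=\sum_{(g,T)\in\Gamma}F\circ T .
\]
Let $z_0$ and $V$ be as in Lemma \ref{lem:rigid}. Let $V'$ be the set of $A$ for which the points $TA$, as $T$ runs over the distinct maps occurring in $\Gamma$, are distinct and lie in $V$. It has full measure.

Let $Q\subseteq V'$ be compact and contained in a small neighbourhood of a point of $V'$. Then the sets $TQ\times\{g\}$, $(g,T)\in\Gamma$, are disjoint. By \eqref{eq:gamma} they are contained in $[Q]$, and by Lemma \ref{lem:rigid} they cover $[Q]$ up to a null set. Lemma \ref{lem:cancel} and \eqref{eq:gamma} give
\[
0=\sum_{(g,T)\in\Gamma}\int_Qw(TA,g)\,\dd A=\int_QK_A(z_0,z_0)\,\sprod{\nabla u_{z_0}(A),\nabla\widetilde F(A)}\,\dd A .
\]
Since $Q$ is arbitrary and $K_A(z_0,z_0)>0$ on $V'$, the continuous function $\sprod{\nabla u_{z_0},\nabla\widetilde F}$ vanishes identically. This holds for almost every $z_0$, and hence for every $z_0$. So $\nabla\widetilde F=0$ on the dense set $U_0$, and $\widetilde F$ is constant. Its Gaussian mean is $|\Gamma|$ times that of $F$, which is zero by the case $n=0$ of \eqref{eq:M}. Thus $\widetilde F=0$.

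Finally, let $F=u_z-u_{gz}$ with $z=(x,v)$, and let $f=\Pi_H\Phi_A$. Then
\[
\widetilde F(A)=|\Gamma|\,\sprod{v,f(x)-(g^{-1}\cdot f)(x)}.
\]
As $z$ and $g$ are arbitrary, $f$ is equivariant.
\end{proof}

Identifiability entered only through Lemma \ref{lem:rigid} and the final argument. Without it, we still get a partial converse.

\begin{proposition}[A converse without identifiability]
Let $G\ne\{e\}$ be finite and let $\ell_0$ be rich. Suppose that, for almost every $A$, none of the functions $g\cdot\Phi_A$ with $g\neq e$ has the form $\Phi_B$. Then there is a dataset with the properties in the last assertion of Theorem \ref{thm:main}.
\end{proposition}
\begin{proof}
As above, it suffices to rule out \eqref{eq:M}. Assume \eqref{eq:M}. We show that every defect $F$ is constant. This is clear if $\Phi_A$ does not depend on $A$, so suppose that it does and fix a generic $z_0$.

For $A$ outside a null set, every pair matching $A$ has the form $(B,e)$. The value $w(A,e)$ is determined by $K_A(\cdot,z_0)$, so $w(B,e)=w(A,e)$. Apply Lemma \ref{lem:cancel} to compact sets of such $A$ on which $w(\cdot,e)$ has a strict sign. These sets must be null. Hence $\sprod{\nabla u_{z_0},\nabla F}\equiv0$ for generic $z_0$, and thus for all $z_0$. Since $F$ is a difference of two functions $u_z$, we get $\nabla F=0$.

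By the case $n=0$ of \eqref{eq:M}, every defect vanishes. So $g\cdot\Phi_A=\Phi_A$ for all $g$ and $A$, contrary to the hypothesis.
\end{proof}

\section{Applications}\label{sec:app}
\subsection{Necessity of $\rho$-invariance for $\tanh$ networks}
Let $G$ be finite and $N\ge2$. Consider the networks
\[
x_0=x,\quad x_{i+1}=\tanh(W_ix_i+b_i)\ \ (i\le N-2),\quad \Phi(x)=W_{N-1}x_{N-1}+b_{N-1}.
\]
The tuple $(W_i,b_i)_i$ is confined to an arbitrary affine space $\calL$, parametrized by an affine bijection from $\R^p$.

Call a tuple \emph{regular} if every hidden neuron has a non-zero incoming weight and a non-zero outgoing weight, and no two neurons of a hidden layer have the same incoming weights and bias up to a common sign. We assume that $\calL$ contains a regular tuple. The other tuples then lie in finitely many proper affine subspaces of $\calL$. We use the following special case of the results of \cite{VB}.

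\begin{theorem}[Vla\v{c}i\'c--B\"olcskei]\label{thm:VB}
If two regular tuples $(W_i,b_i)$ and $(W_i',b_i')$ define the same function, then
\begin{equation}\label{eq:perm}
W_i'=P_{i+1}W_iP_i^{-1},\qquad b_i'=P_{i+1}b_i,
\end{equation}
where $P_1,\dots,P_{N-1}$ are signed permutation matrices, and $P_0$, $P_N$ are identities.
\end{theorem}

\begin{lemma}[Symmetries of $\tanh$ networks act layerwise]\label{lem:tanh}
These architectures are locally identifiable. If $(g,T)\in\Gamma$, then $T$ acts on all of $\calL$ by \eqref{eq:perm}, with fixed signed permutations $P_1,\dots,P_{N-1}$ and with $P_0=\rho_0(g)$, $P_N=\rho_N(g)$.
\end{lemma}
\begin{proof}
Let $r$ be the maximal dimension of the span of the $\nabla u_z(A)$. It is attained almost everywhere, and hence at a regular $A$, say by $z_1,\dots,z_r$. Near $A$, the common level set of $u_{z_1},\dots,u_{z_r}$ is a connected manifold of dimension $p-r$. By maximality of $r$, every $u_z$ is constant on it. By Theorem \ref{thm:VB}, only finitely many regular tuples define a given function. So $r=p$.

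The function $g\cdot\Phi_A$ is obtained by composing the first layer with $\rho_0(g)^{-1}$ and the last layer with $\rho_N(g)$. This preserves regularity. For almost every $A$, both $A$ and $TA$ are regular, so Theorem \ref{thm:VB} relates them as claimed, with matrices $P_i$ that may depend on $A$. There are finitely many choices of these matrices, and each is valid on an affine subspace of $\R^p$. One of these subspaces must be all of $\R^p$.
\end{proof}

\begin{corollary}[$\rho$-invariance is necessary up to a finite extension]\label{cor:tanh}
Let $\calL$ be parametrized isometrically. Suppose that the weights and biases of the last two layers are unconstrained. Suppose also that, for some $A$ and $x$, the inputs $gx$, $g\in G$, produce pairwise distinct vectors $x_{N-2}$. Then statements (a)--(d) of Theorem \ref{thm:main} are equivalent to $H=G$, and also to the following.
\begin{enumerate}
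\item[(e)] There is a finite group $\widetilde G$ with a homomorphism onto $G$, and there are signed permutation representations of $\widetilde G$ on the hidden layers, such that the lifted representation $\rho$ fixes $A_\calL$ and $\calL$ is $\rho$-invariant.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $z=(x,v)$ with $v\ne0$. We first show that the functions $u_{gz}$, $g\in G$, are linearly independent. Let $\phi_g$ be the distinct vectors in the hypothesis, and choose $a$ such that the numbers $\sprod{a,\phi_g}$ are distinct. Using a single neuron of the last hidden layer, a relation $\sum_g\alpha_gu_{gz}=0$ gives
\[
\sum_g\alpha_g\sprod{gv,c}\tanh(\sprod{a,\phi_g}+b)=0\qquad\text{for all }c\in Y,\ b\in\R .
\]
Distinct real translates of $\tanh$ have disjoint sets of complex poles, so they are linearly independent. Hence all $\alpha_g$ vanish.

Statement (a) gives $\sum_{h\in H}u_{hgz}=\sum_{h\in H}u_{hz}$ for every $g$. By independence, $Hg=H$, so $H=G$. Next, the tuples $(g,P_1,\dots,P_{N-1})$ for which \eqref{eq:perm}, with $P_0=\rho_0(g)$ and $P_N=\rho_N(g)$, preserves $\calL$ and fixes $A_\calL$ form a finite group. If $H=G$, this group maps onto $G$ by Lemma \ref{lem:tanh}, which gives (e). Finally, (e) implies (a) as in Example \ref{ex:NF}.
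\end{proof}

\subsection{Convolutions with asymmetric filters}\label{sec:cnn}
Let $G=C_4$ rotate square images. We consider convolutions with zero padding, in which the output at a pixel $o$ reads the pixels $o+\Omega$, and the filter coefficients are free parameters. The asymmetric support of \cite{NF} is
\[
\Omega^{\mathrm{as}}=\{(\pm1,0),\,(0,\pm1),\,(-1,1)\}.
\]

\begin{corollary}[One asymmetric layer breaks equivariance]
Consider a $\tanh$ architecture as above whose first layer is a convolution with support $\Omega$. Suppose that the image contains a translate of $\Omega$, and that no non-trivial rotation of $\Omega$ is a translate of $\Omega$. Then the averaging criterion fails. Hence, for every rich loss, there is a dataset on which the ensemble is not equivariant.
\end{corollary}
\begin{proof}
Let $g\in H$. Choose $A$ such that some row of $W_0$ has support exactly $o+\Omega$. By Lemma \ref{lem:tanh}, $P_1W_0\rho_0(g)^{-1}$ is again a convolution with support in $\Omega$. So the rotation of $o+\Omega$ by $g$ lies in a translate of $\Omega$. The two sets have the same cardinality, so they are equal, and $g=e$. Thus $H=\{e\}$. The criterion would then make every $\Phi_A$ equivariant, giving $(g,I)\in\Gamma$ for all $g$. This is a contradiction.
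\end{proof}

This applies to any number of convolutions with support $\Omega^{\mathrm{as}}$ followed by fully connected layers. A regular tuple is obtained by giving all coefficients distinct non-zero absolute values. For a linear readout, we can also treat the usual losses.

\begin{proposition}[Failure for the squared and cross-entropy losses]
Consider $k\ge1$ convolutional $\tanh$ layers with support $\Omega=\Omega^{\mathrm{as}}$, followed by a fully connected layer into $Y=\R$, on which $C_4$ acts trivially. Let the images have side length at least $2k+1$. Let $\ell(y',y)$ be $(y'-y)^2$ or $\log(1+\exp y')-yy'$, with labels $y\in\{0,1\}$. For every $\tau>0$, there are a one-point dataset $D$ and a defect $F$ with $m_{D,1,F}(\tau)\neq0$. Hence the conclusions of Lemma \ref{lem:moment} hold.
\end{proposition}
\begin{proof}
Changing the label of a one-point dataset changes the risk by a non-zero multiple of $\sum_g\Phi_A(gx)$, plus a constant. If the claim were false, the function
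\[
\mathcal K(x,x')=\sum_g\E\sprod{\nabla\Phi_{A^0}(gx),\nabla\Phi_{A^0}(x')}
\]
would therefore satisfy $\mathcal K(x,x')=\mathcal K(x,hx')$ for all $h\in C_4$.

Choose $o$ such that the box $o+[-k,k]^2$ lies in the image. Let $\partial$ denote the mixed derivative, at $x=0$, with respect to the five pixels $o+k\omega$, $\omega\in\Omega$. Let $\Omega_k=\Omega+\dots+\Omega$, with $k$ terms. Each $\Phi_A$ is a sum of functions that each depend only on the pixels in one translate of $\Omega_k$.

Let $g\ne e$. The set $\{k\,g\omega:\omega\in\Omega\}$ touches all four sides of $[-k,k]^2\supseteq\Omega_k$, and it contains a corner of this box that is not in $\Omega_k$. So it lies in no translate of $\Omega_k$. Hence $\partial(\Phi_A\circ g)=0$ for all $A$ and all $g\neq e$.

On the other hand, each $\omega\in\Omega$ is an extreme point of the convex hull of $\Omega$. So $k\omega$ is a sum of $k$ elements of $\Omega$ in only one way. Use one channel in each layer, set its filter coefficients to $1$ and all biases to $0$, and read out the last neuron at $o$. As a function of the five pixels, the output is $\tanh(\sum_\omega\varphi(x_{o+k\omega}))$, where $\varphi$ is the $(k-1)$-fold iterate of $\tanh$. Then $\partial\Phi_A=\tanh^{(5)}(0)=16$. Since $\partial\Phi_0=0$, the function $A\mapsto\partial\Phi_A$ is not constant.

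Now take $h\ne e$ and apply $\partial$ in both variables to $\mathcal K(x,x')=\mathcal K(x,hx')$. The left side gives $\E|\nabla\partial\Phi_{A^0}|^2>0$, and the right side gives $0$.
\end{proof}

\subsection*{Conclusion}
Under the hypotheses of Theorem \ref{thm:main}, augmentation and ensembling guarantee exact equivariance precisely when averaging over the realized symmetries of the architecture already produces it. For the $\tanh$ networks of Corollary \ref{cor:tanh}, this is the invariance condition of \cite{NF}, up to a finite extension of the group. We have not found the exact criterion for infinite groups, for non-identifiable architectures, or for the cross-entropy loss.

\appendix
\section{The three hypotheses cannot be dropped}\label{app}
In each example, $G$ acts trivially on $Y$, the averaging criterion fails, and SGD nevertheless always gives invariant ensembles.

\begin{example}[A loss that is not rich]
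Let $C_3$ rotate $\R^2$, and let $\Phi_{a,b}(x)=ax_1+b$. This architecture is locally identifiable and has $H=\{e\}$, so the criterion fails. The first coordinate $x_1$ of an augmented input has mean zero given its label. For the squared loss, this gives
\[
\E a^{t+1}=(1-2\gamma_t\E x_1^2)\,\E a^t.
\]
Hence $\E a^t=0$ for all $t$, and the ensemble is a constant function.
\end{example}

\begin{example}[An infinite group]
Let the unit quaternions act on $X=\mathbb H$ by left multiplication. For $a\in\mathbb H$, let $\Phi_a(x)=\sigma(x\bar a)\in\R^4$, where $\sigma$ is the coordinatewise softplus. This architecture is locally identifiable. If $q\in H$, then $q^{-1}x=x\bar b$ for some $b$ and all $x$, so $q$ is central. Thus $H=\{\pm1\}$. The average $\Pi_H\Phi_1(x)=(\sigma(x)+\sigma(-x))/2$ takes different values at $1$ and $i$, so the criterion fails.

For the second action $x\mapsto x\bar q$, however, every $q$ is realized by $a\mapsto a\bar q$. For Haar distributed $q$, both $qx$ and $x\bar q$ are uniform on the sphere of radius $|x|$, so the two actions lead to the same training. By Theorem \ref{thm:suff} for the second action, the ensemble depends only on $|x|$.
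\end{example}

\begin{example}[An architecture that is not locally identifiable]
We use the definite and indefinite Clifford systems known from \cite{FKM}. For $x=(x_0,q)\in\R\oplus\mathbb H=\R^5$, define a symmetric, traceless map on $\mathbb H^2$ by
\[
P_x(v,w)=(x_0v+qw,\ \bar qv-x_0w).
\]
Then $P_x^2=|x|^2I$, and the product of the maps of the five standard basis vectors is $-I$. Put $Q_x=P_x\oplus P_x$ and $Q'_x=P_x\oplus(-P_x)$. Let $C_2$ swap $x$ and $x'$ in
\[
\Phi_{a,b}(x,x')=\sprod{a,Q_xa}+\sprod{b,Q'_{x'}b},\qquad a,b\in\R^{16}.
\]
An orthogonal map realizing the swap would conjugate $Q_x\oplus0$ to $0\oplus Q'_x$ for all $x$. This is impossible, since the five-fold products have traces $-16$ and $0$. So $H=\{e\}$, and the criterion fails.

A step of SGD maps $a$ to $(I-Q_c)a$ and $b$ to $(I-Q'_{c'})b$. Here $c,c'\in\R^5$ depend only on the step size, the augmented batch and the current function. We have
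\begin{gather*}
(I-Q_c)Q_x(I-Q_c)=(1-|c|^2)Q_x+2\sprod{c,x}(Q_c-I),\\
(I-Q_c)^2=(1+|c|^2)I-2Q_c,
\end{gather*}
and the same identities hold for $Q'$. Hence the two statistics
\[
\zeta=\big(|a|^2,\ x\mapsto\sprod{a,Q_xa}\big),\qquad \zeta'=\big(|b|^2,\ x\mapsto\sprod{b,Q'_xb}\big)
\]
together form a Markov chain whose transition rule is symmetric under their exchange.

Initially, $\zeta$ and $\zeta'$ are independent. They have the same distribution by the Cram\'er--Wold theorem, since $\lambda I+Q_x$ and $\lambda I+Q'_x$ both have the eigenvalues $\lambda\pm|x|$ with multiplicity $8$. So the distribution of $(\zeta,\zeta')$ is symmetric at all times, and the ensemble is invariant for every loss.
\end{example}

\begin{thebibliography}{99}
\bibitem{AB} E. Abbe and E. Boix-Adser\`a. On the non-universality of deep learning: quantifying the cost of symmetry. NeurIPS 2022. arXiv:2208.03113.
\bibitem{DFG} M. Dong, A. Flinth and J. E. Gerken. Equivariance and augmentation for Bayesian neural networks. arXiv:2606.26273, 2026.
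\bibitem{FKM} D. Ferus, H. Karcher and H.-F. M\"unzner. Cliffordalgebren und neue isoparametrische Hyperfl\"achen. Math. Z. 177, 1981.
\bibitem{GSF} J. Galley, V. Shahverdi and A. Flinth. Conservation laws from data symmetry in neural networks. arXiv:2606.10913, 2026.
\bibitem{GK} J. E. Gerken and P. Kessel. Emergent equivariance in deep ensembles. ICML 2024. arXiv:2403.03103.
\bibitem{HFG} L. Huang, A. Flinth and J. E. Gerken. Boosting data augmentation with stochastic weight averaging. arXiv:2608.14373, 2026.
\bibitem{LZA} Z. Li, Y. Zhang and S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? ICLR 2021.
\bibitem{MF} J. Maass and J. Fontbona. Symmetries in overparametrized neural networks: a mean-field view. NeurIPS 2024.
\bibitem{NF} O. Nordenfors and A. Flinth. Ensembles provably learn equivariance through data augmentation. arXiv:2410.01452, 2024.
\bibitem{NOF} O. Nordenfors, F. Ohlsson and A. Flinth. Optimization dynamics of equivariant and augmented neural networks. arXiv:2303.13458, 2023.
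\bibitem{SMBK} V. Shahverdi, G. L. Marchetti, G. B\"okman and K. Kohn. Identifiable equivariant networks are layerwise equivariant. arXiv:2601.21645, 2026.
\bibitem{VB} V. Vla\v{c}i\'c and H. B\"olcskei. Affine symmetries and neural network identifiability. Adv. Math. 376, 2021. arXiv:2006.11727.
\end{thebibliography}
\end{document}
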